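# An Exact Convergence Threshold for the Primal-Dual Stochastic Hybrid Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual stochastic hybrid approximation algorithm of Tinoco De Rubira and Hug addresses convex problems with expectations in the objective and constraints. Its known guarantee concerns a subsequence of the primal iterates and requires a drift assumption on the trajectory. Here, in the same setting (compact domain, bounded samples, known multiplier bound), the assumptions on the trajectory are replaced by a condition on a constant $\kappa$ that measures the mismatch between the constraints and their initial approximation. If $\kappa\le2$, the whole primal-dual sequence approaches the set of saddle points almost surely. This threshold is exact: for each $\kappa\in(2,3]$ there is a deterministic strongly convex instance on which no subsequence of the primal iterates converges to the solution, for any admissible step lengths. If $\kappa<2$, suitable deterministic step lengths give convergence to a single saddle point, and an expected error of $\mathscr O(\log K/\sqrt K)$ for the average of $K$ iterates. Lastly, a safeguarded variant is shown to converge almost surely to a saddle point with no condition on $\kappa$.

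**Keywords** Stochastic Hybrid Approximation · Expected-Value Constraints · Almost-Sure Convergence · Convergence Rates

## 1 Introduction

Risk limits in generator dispatch and portfolio selection lead to convex problems whose objective and constraints can only be sampled. Such problems are solved either by fixing a large sample in advance [3] or by drawing samples as the iterations proceed. For the second family, errors of order $K^{-1/2}$ after $K$ iterations are known for averaged iterates [4] [5] [6], and this order cannot be improved [7].

The iterates themselves are harder to control, since primal-dual methods can circle around a solution. The authors in [8] obtain optimal last-iterate rates when the constraints are evaluated exactly. In [9], oscillations of smooth saddle flows are damped with auxiliary variables, and in [10] this idea is applied to a stochastic bilinear problem. For sampled constraints, the authors in [11] prove that an augmented method converges almost surely to a single saddle point. They allow unbounded domains and noise, but need Lipschitz gradients and two time scales.

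Hybrid algorithms, introduced in [2], minimize a deterministic model supplied by the user and correct its slope with sampled subgradients. The authors in [1] extend this idea to expected-value constraints. The results above do not cover their algorithm, in which the multipliers change the curvature of the primal subproblem. Theorem 1 of [1] states that a subsequence of the primal iterates converges almost surely to an optimal point. Besides three standard assumptions, it requires regularity of certain auxiliary multipliers (Assumption 4 there) and upper bounds on three "drift" sums along the trajectory (Assumption 5 there). Checkable conditions, convergence of the whole sequence, and rates are left open.

In this work, these questions are addressed under the three standard assumptions, without smoothness of the problem functions. The results involve a constant $\kappa$ determined by the problem and the initial constraint model.

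- If $\kappa\le2$, all cluster points of the unmodified algorithm are almost surely saddle points (Theorem 1). This covers convex objectives with affine constraints and affine constraint models. After a rescaling of the constraints, it also covers every strongly convex objective with arbitrary convex constraints.
- If $\kappa<2$ and the step lengths are deterministic with $\sum\alpha_k^2\log^3(e/\alpha_k)<\infty$, the iterates converge to one saddle point. With step lengths tuned to $K$, their average attains the optimal rate up to one logarithm (Theorem 2).
- The number 2 cannot be increased, and Theorem 1 of [1] becomes false if its drift assumption is deleted (Theorem 3).
- A variant with the same type of subproblem and one sample per iteration converges for every $\kappa$, finite or not (Theorem 4).

Section 2 states the problem. Section 3 contains the algorithms and their analysis, and Section 4 lists the questions that remain.

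## 2 General Problem

As in [1], the problem is

$$\underset{x\in\mathscr X}{\text{minimize}}\ \ \mathscr F(x):=\mathbb E[F(x,w)]\quad\text{subject to}\quad \mathscr G(x):=\mathbb E[G(x,w)]\le0, \tag{1}$$

where $\mathscr X\subset\mathbb R^n$ is compact and convex, and $F(\cdot,w)$ and the $m$ components of $G(\cdot,w)$ are convex and continuous. The optimal value is $\mathscr F^*$ and the Lagrangian is $\mathscr L(x,\lambda):=\mathscr F(x)+\lambda^T\mathscr G(x)$. Slater's condition holds, and some dual optimal point $\lambda^\circ$ has all its components strictly below a known number $\lambda^{\max}$.

Let $\Lambda:=[0,\lambda^{\max}]^m$, and let $\Pi$ be projection on $\Lambda$. The compact set $\mathscr S$ of saddle points consists of the pairs $z^*=(x^*,\lambda^*)$ with $x^*$ primal optimal and $\lambda^*\in\Lambda$ dual optimal. Errors are measured by

$$\Phi(x):=\max_{v\in\Lambda}\mathscr L(x,v)-\mathscr F^*=\mathscr F(x)-\mathscr F^*+\lambda^{\max}\|\mathscr G(x)_+\|_1 .$$

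From $\mathscr L(x,\lambda^\circ)\ge\mathscr F^*$ it follows that $\Phi(x)\ge(\lambda^{\max}-\|\lambda^\circ\|_\infty)\|\mathscr G(x)_+\|_1$. Hence

$$|\mathscr F(x)-\mathscr F^*|+\|\mathscr G(x)_+\|_1\le C\,\Phi(x). \tag{2}$$

Throughout, $C$ denotes constants that may depend on the problem, the initial models and fixed algorithm parameters, but not on iteration counts or step lengths. Unmarked norms are Euclidean, and $\Delta a_k:=a_{k+1}-a_k$.

## 3 Primal-Dual Stochastic Hybrid Approximation Algorithm

Given models $\mathscr F_0$ and $\mathscr G_0$, a point $\lambda_0\in\Lambda$, and i.i.d. samples $w_k$, the algorithm of [1] is

$$\begin{aligned}
x_k&=\arg\min\{\mathscr F_k(x)+\lambda_k^T\mathscr G_k(x)\mid x\in\mathscr X\},\\
\lambda_{k+1}&=\Pi(\lambda_k+\alpha_k\hat G_k),\\
\mathscr F_{k+1}(x)&=\mathscr F_k(x)+\alpha_k(\hat g_k-\nabla\mathscr F_k(x_k))^Tx,\\
\mathscr G_{k+1}(x)&=\mathscr G_k(x)+\alpha_k(\hat J_k-J_k(x_k))x .
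\end{aligned}\tag{3}$$

Here $\hat G_k:=G(x_k,w_k)$, $J_k$ is the Jacobian of $\mathscr G_k$, and $\hat g_k$ and $\hat J_k$ are sampled subgradients. Let $z_k:=(x_k,\lambda_k)$, $t_k:=\sum_{j<k}\alpha_j$ and $\bar x_K:=t_K^{-1}\sum_{k<K}\alpha_kx_k$.

The *safeguarded variant* has a budget $b\ge0$ and a damping weight $\eta\ge0$. It starts from $\mu_0=\nu_0=\lambda_0$, updates $\mathscr G_k$ as above, and uses

$$\begin{aligned}
x_k&=\arg\min\{\mathscr F_k(x)+\mu_k^T\mathscr G_k(x)\mid x\in\mathscr X\},\\
\lambda_{k+1}&=\Pi\big(\lambda_k+\alpha_k(\hat G_k-\eta(\lambda_k-\nu_k))\big),\qquad \nu_{k+1}=\nu_k+\alpha_k(\lambda_k-\nu_k),\\
\mathscr F_{k+1}(x)&=\mathscr F_k(x)+\alpha_k\big(\hat g_k+\hat J_k^T(\lambda_k-\mu_k)-\nabla\mathscr F_k(x_k)\big)^Tx,\\
\mu_{k+1}&=\lambda_{k+1}\ \text{ if }\textstyle\sum_{j\le k}\|\Delta\lambda_j\|\le b,\qquad \mu_{k+1}=\mu_k\ \text{ otherwise}.
\end{aligned}\tag{4}$$

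The auxiliary variable $\nu_k$ is borrowed from [9]. Algorithm (3) is the case $b=\infty$, $\eta=0$, so the first lemmas are proved for both algorithms at once.

### 3.1 Convergence

The first three assumptions of [1] are made throughout, with the measurability and boundedness conventions spelled out.

**Assumption 1 (Initial Function Approximations)** *$\mathscr F_0$ is strongly convex with modulus $\gamma_0>0$, the components of $\mathscr G_0$ are convex, and all are continuously differentiable.*

**Assumption 2 (Sampled Subgradients)** *$\hat g_k=g(x_k,w_k)$ and $\hat J_k=J(x_k,w_k)$, where $g(x,w)$ and the rows of $J(x,w)$ are subgradients at $x$ of $F(\cdot,w)$ and of the components of $G(\cdot,w)$. The maps $g$, $J$ and $G$ are measurable and bounded.*

**Assumption 3 (Step Lengths)** *Each $\alpha_k\in(0,1)$ is determined before $w_k$ is drawn, $\sum\alpha_k=\infty$ almost surely, and $\sum\mathbb E[\alpha_k^2]<\infty$.*

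The means $\bar g(x):=\mathbb E[g(x,w)]$ and $\bar J(x):=\mathbb E[J(x,w)]$ are bounded subgradients of $\mathscr F$ and $\mathscr G$, so these functions are Lipschitz. Let

$$H:=\mathscr G-\mathscr G_0,\qquad D(x):=\bar J(x)-J_0(x),\qquad \mathscr D:=\overline{\operatorname{conv}}\,D(\mathscr X).$$

For a saddle point $(x^*,\lambda^*)$, define

$$\psi(x):=\max_{R\in\mathscr D}\|H(x)-H(x^*)-R(x-x^*)\|,\qquad S(x):=\bar g(x)^T(x-x^*)+(\lambda^*)^T\mathscr G(x).$$

The function $\psi$ is the largest model error that a slope correction from $\mathscr D$ can leave. The function $S$ is a sum of two nonnegative terms:

$$S(x)=\big[\mathscr F(x^*)-\mathscr F(x)-\bar g(x)^T(x^*-x)\big]+\big[\mathscr L(x,\lambda^*)-\mathscr F^*\big]. \tag{5}$$

**Definition 1** *The mismatch constant $\kappa$ is the smallest nonnegative number such that $\psi\le\kappa\sqrt S$ on $\mathscr X$ for every saddle point. If there is no such number, $\kappa=\infty$.*

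**Proposition 1** *Let $\ell$ be the diameter of $\mathscr D$ in operator norm. If $\ell=0$, then $\kappa=0$. If $\mathscr F$ is strongly convex with modulus $\gamma$, then $\kappa\le\ell/\sqrt\gamma$. Multiplying $G$ and $\mathscr G_0$ by $c>0$, and dividing $\lambda^{\max}$ by $c$, multiplies $\kappa$ by $c$.*

*Proof* Integration along a segment gives $H(x)-H(x^*)=\int_0^1D(x^*+s(x-x^*))(x-x^*)\,ds$. Hence $\psi(x)\le\ell\|x-x^*\|$. Under strong convexity, each term in (5) is at least $\frac\gamma2\|x-x^*\|^2$. The rescaling multiplies $\psi$ by $c$ and leaves $S$ unchanged. □

The analysis uses the potential of [1] and [2], but with a fixed reference point. For $u\in\mathscr X$ and $v\in\Lambda$, let

$$\begin{aligned}
M_k&:=\mathscr F_k+\mu_k^T\mathscr G_k, & P_k(u)&:=M_k(u)-M_k(x_k),\\
\Gamma_k(u)&:=\mathscr G_k(u)-\mathscr G_k(x_k), & Q_k(v)&:=\tfrac12\|\lambda_k-v\|^2+\tfrac\eta2\|\nu_k-v\|^2 .
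\end{aligned}$$

Write $\mathscr F_k(x)=\mathscr F_0(x)+\zeta_k^Tx$ and $\mathscr G_k(x)=\mathscr G_0(x)+R_kx$. The *state* is $Z_k:=(x_k,\lambda_k,\mu_k,\nu_k,\zeta_k,R_k)$. The bounds on the state in the next lemma follow Lemmas 1–3 of [1].

**Lemma 1** *The states are bounded, $\|\Delta Z_k\|\le C\alpha_k$, and $\frac{\gamma_0}2\|u-x_k\|^2\le P_k(u)\le C\|u-x_k\|$. Furthermore,*

$$\Delta P_k(u)\le\alpha_k\big[\bar g(x_k)^T(u-x_k)+\lambda_k^T(\mathscr G(u)-\mathscr G(x_k))+\xi_k(u)\big]+\Delta\mu_k^T\Gamma_k(u)+C\alpha_k^2, \tag{6}$$

$$\Delta Q_k(v)\le\alpha_k\big[(\lambda_k-v)^T\mathscr G(x_k)-\eta\|\lambda_k-\nu_k\|^2+\xi_k'(v)\big]+C\alpha_k^2, \tag{7}$$

*where $\xi_k$ and $\xi_k'$ are affine functions whose coefficients are bounded martingale differences.*

*Proof* The recursion $R_{k+1}=(1-\alpha_k)R_k+\alpha_k(\hat J_k-J_0(x_k))$ averages bounded matrices, and the recursions for $\zeta_k$ and $\nu_k$ have the same form. Also $\|\Delta\mu_k\|\le\|\Delta\lambda_k\|\le C\alpha_k$. The functions $M_k$ are therefore uniformly Lipschitz and $\gamma_0$-strongly convex, which gives the bounds on $P_k$. The function

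$$\Delta M_k(x)=\alpha_k\big(\hat g_k+\hat J_k^T\lambda_k-\nabla M_k(x_k)\big)^Tx+\Delta\mu_k^T\mathscr G_{k+1}(x) \tag{8}$$

is $C\alpha_k$-Lipschitz, so

$$\gamma_0\|\Delta x_k\|^2\le P_k(x_{k+1})+P_{k+1}(x_k)=\Delta M_k(x_k)-\Delta M_k(x_{k+1})\le C\alpha_k\|\Delta x_k\|.$$

Hence $\|\Delta x_k\|\le C\alpha_k$ and $P_{k+1}(x_k)\le C\alpha_k^2$.

Now $\Delta P_k(u)=\Delta M_k(u)-\Delta M_k(x_k)+P_{k+1}(x_k)$. Inequality (6) follows from (8), the optimality condition $\nabla M_k(x_k)^T(u-x_k)\ge0$, and the convexity of $\mathscr G$, with

$$\xi_k(u):=\big(\hat g_k-\bar g(x_k)+(\hat J_k-\bar J(x_k))^T\lambda_k\big)^T(u-x_k).$$

Since $\Pi$ is nonexpansive, expanding the squares gives (7) with $\xi_k'(v):=(\lambda_k-v)^T(\hat G_k-\mathscr G(x_k))$. □

**Corollary 1** *For deterministic step lengths and any optimal $x^*$,*

$$t_K\,\mathbb E[\Phi(\bar x_K)]\le C\Big(1+\sum_{k<K}\alpha_k^2\Big)+\mathbb E\sum_{k<K}\Delta\mu_k^T\Gamma_k(x^*).$$

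*Proof* Add (6) with $u=x^*$ to (7). Apart from the noise, the two brackets add up to at most $\mathscr F^*-\mathscr L(x_k,v)$. Sum over $k$, apply Jensen's inequality, and maximize over $v$. The maximum of the noise sum has expectation at most $C(\sum_{k<K}\alpha_k^2)^{1/2}$. □

The following fact is used repeatedly:

$$\|\Delta a_k\|\le C\alpha_k\ \text{ and }\ \textstyle\sum\alpha_k\|a_k\|^2<\infty\quad\Longrightarrow\quad a_k\to0. \tag{9}$$

Indeed, $\|a_k\|\ge2\epsilon$ forces $\|a_j\|\ge\epsilon$ over subsequent steps of total length at least $\epsilon/C$.

**Lemma 2** *It holds that $R_k=\bar R_k+N_k$, where $\bar R_k\in\mathscr D$, $\Delta\bar R_k=\alpha_k(D(x_k)-\bar R_k)$, $N_k\to0$ almost surely, and*

$$\mathbb E\sum_{k<K}\alpha_k\|N_k\|^2\le C\Big(1+\sum_{k<K}\mathbb E[\alpha_k^2]\Big).$$

*Proof* Start the stated recursion at $\bar R_0=D(x_0)$. Then $N_{k+1}=(1-\alpha_k)N_k+\alpha_k\varepsilon_k$ with $\varepsilon_k:=\hat J_k-\bar J(x_k)$. The conditional mean of $\|N_{k+1}\|^2$ is at most $(1-\alpha_k)\|N_k\|^2+C\alpha_k^2$. Sum this inequality and apply (9). □

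The next arguments follow the ODE method [12]. On $[t_k,t_{k+1})$, set $x(t):=x_k$ and $\alpha(t):=\alpha_k$. The other components of the state, as well as $\bar R_k$ and $N_k$, are interpolated linearly.

Fix an outcome for which $t_k\to\infty$, $\sum\alpha_k^2<\infty$, $N_k\to0$, and the series $\sum\alpha_k\xi_k$ and $\sum\alpha_k\xi_k'$ converge coefficientwise. Almost every outcome qualifies, because $L^2$-bounded martingales converge. A *limit path* is a locally uniform limit on $\mathbb R$ of shifts $Z(s_i+\cdot)$ with $s_i\to\infty$.

By Lemma 1 and the Arzelà–Ascoli theorem, every such sequence of shifts has a subsequence that converges to a Lipschitz path. The set of limit paths is compact and invariant under shifts, and their values are cluster points of $Z_k$. The derivatives of the linearly interpolated components converge weakly. Hence, for continuous $\phi$, the sums $\sum\alpha_k\phi(Z_k)$ and $\sum\Delta\mu_k^T\phi(Z_k)$ over a shifted time interval converge to $\int\phi(Z)$ and $\int\dot\mu^T\phi(Z)$. The noise terms and the terms $C\alpha_k^2$ vanish in this limit.

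**Lemma 3** *(a) For algorithm (3), every limit path satisfies $\|\dot\lambda\|^2\le\dot\lambda^T\mathscr G(x)$ almost everywhere.*

*(b) For either algorithm, if $\lambda$ and $\mu$ are constant on a limit path, then $(x(t),\lambda(t))$ has a cluster point in $\mathscr S$ as $t\to\infty$.*

*Proof* (a) The limit of (7) with $v=\lambda(s)$ is

$$\tfrac12\|\lambda(t)-\lambda(s)\|^2\le\int_s^t(\lambda(q)-\lambda(s))^T\mathscr G(x(q))\,dq .$$

Divide by $(t-s)^2/2$ and let $t\downarrow s$.

(b) Since $\nu$ is a bounded solution of $\dot\nu=\lambda-\nu$ on $\mathbb R$, it is also constant. The limit of (7) then gives $(\lambda-v)^T\mathscr G(x(t))\ge0$ for all $t$ and all $v\in\Lambda$. That is, $\mathscr L(x(t),\lambda)=\mathscr F^*+\Phi(x(t))$. If $u$ minimizes $\mathscr L(\cdot,\lambda)$ over $\mathscr X$, the limit of (6) gives

$$\int_0^t\big[\Phi(x(s))+(\mathscr F^*-\mathscr L(u,\lambda))\big]\,ds\le C\quad\text{for all }t>0 .$$

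Both terms in the integrand are nonnegative. Hence $\lambda$ is dual optimal and $\liminf_{t\to\infty}\Phi(x(t))=0$, and (2) completes the proof. □

From here until Section 3.4, only algorithm (3) is considered. For $z^*\in\mathscr S$, define the continuous functions of the state

$$V_k(z^*):=P_k(x^*)+\tfrac12\|\lambda_k-\lambda^*\|^2-\lambda_k^T\mathscr G(x^*),\qquad e_k:=H(x_k)-H(x^*)-R_k(x_k-x^*).$$

The functions $V_k$ are uniformly Lipschitz in $z^*$. Feasibility and complementary slackness give

$$C^{-1}\|z_k-z^*\|^2\le V_k(z^*)\le C\|z_k-z^*\|. \tag{10}$$

The definition of $H$ gives

$$\Gamma_k(x^*)=\mathscr G(x^*)-\mathscr G(x_k)+e_k. \tag{11}$$

Adding (6) and (7) therefore yields

$$\Delta V_k(z^*)\le-\alpha_kS(x_k)+\Delta\lambda_k^T(e_k-\mathscr G(x_k))+\alpha_k\big(\xi_k(x^*)+\xi_k'(\lambda^*)\big)+C\alpha_k^2. \tag{12}$$

In view of Lemma 3(a), the part $-\Delta\lambda_k^T\mathscr G(x_k)$ of the drift acts as damping. Only the model error $e_k$ works against convergence.

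**Lemma 4** *If $\kappa\le2$, then $V(z^*)$ is nonincreasing along every limit path. If it is constant along a limit path, so is $\lambda$.*

*Proof* Use $S\ge\psi^2/4$ in (12), pass to the limit, and apply Lemma 3(a). Almost everywhere,

$$\dot V\le-\tfrac14\psi(x)^2+\dot\lambda^Te-\|\dot\lambda\|^2=-\tfrac14\big(\psi(x)^2-\|e\|^2\big)-\|\dot\lambda-e/2\|^2 .$$

Lemma 2 gives $R(t)\in\mathscr D$, so $\|e\|\le\psi(x)$ and $\dot V\le0$.

Suppose that $V$ is constant. Then $\|e\|=\psi(x)$ everywhere and $\dot\lambda=e/2$. Since $\lambda$ is bounded, it suffices to show that $e$ is constant.

By Lemma 2, $\dot R+R$ is the weak limit of the shifts of $D(x(t))$. Membership in $\mathscr D$ and the subgradient inequalities are preserved in this limit. Hence, almost everywhere, $\dot R+R\in\mathscr D$ and the rows of $\dot R+R+J_0(x)$ are subgradients of the components of $\mathscr G$ at $x$. Applying the subgradient inequality on both sides of a point of differentiability gives $\frac d{dt}H(x)=(\dot R+R)\dot x$. Therefore

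$$\dot e=\dot R\dot x-\dot R(x-x^*). \tag{13}$$

For $s<t$, integrating $\dot R+R\in\mathscr D$ shows that $R(t)$ is a convex combination of $R(s)$, with weight $\exp(s-t)$, and another element of $\mathscr D$. Since $R(t)$ attains the maximum that defines $\psi(x(t))$ and Euclidean balls are strictly convex,

$$R(s)(x(t)-x^*)=R(t)(x(t)-x^*)\quad\text{for all }s\le t .$$

Differentiating in $s$ gives $\dot R(s)(x(t)-x^*)=0$ for almost every $s$ and all $t\ge s$. Setting $t=s$, and differentiating in $t$ at $t=s$, shows that both terms in (13) vanish. □

**Theorem 1** *Under Assumptions 1–3, if $\kappa\le2$, the iterates of algorithm (3) satisfy $\operatorname{dist}(z_k,\mathscr S)\to0$ almost surely. In particular, the whole sequence $x_k$ converges to the solution of (1) when that solution is unique.*

*Proof* Let $W:=\min_{z^*\in\mathscr S}V(z^*)$, which is a continuous function of the state. By Lemma 4, $W$ is nonincreasing along any limit path.

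Shifting a given limit path towards $+\infty$ and passing to a subsequence produces a second limit path. On it, each $V(z^*)$ is constant and equals its limit along the first. By Lemmas 4 and 3(b) and by (10), one of these constants is zero. Thus $W$ decreases to zero along every limit path, and $\liminf W_k=0$.

Suppose that $\limsup W_k>2\epsilon>0$. Since $\Delta W_k\to0$, there are indices $i_n<j_n$ tending to infinity such that $W_{i_n}\to\epsilon$, $W_{j_n}\ge2\epsilon$, and $W_k\ge\epsilon$ between them. Take a limit path of the shifts by $t_{i_n}$, along a subsequence for which $t_{j_n}-t_{i_n}$ converges in $[0,\infty]$. If this limit is finite, $W$ increases somewhere on the path. If it is infinite, $W\ge\epsilon$ on $[0,\infty)$. Both are impossible, so $W_k\to0$, and (10) gives the result. □

The damping comes from the hybrid step. For example, consider minimizing $-x$ subject to $x\le0$, with $\mathscr X=[-1,1]$, $\Lambda=[0,2]$ and $\lambda_0=0$. Theorem 1 applies with any affine $\mathscr G_0$. In contrast, a projected gradient descent-ascent step either multiplies $x^2+(\lambda-1)^2$ by $1+\alpha_k^2$ or lands on the boundary of the square. That method stays at distance at least one from the saddle point.

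*Remark* The condition $\kappa\le2$ is not claimed to follow from Assumptions 4 and 5 of [1]. When those are granted, inequality (16) of [1] and the last display in the proof of its Lemma 6 give $\sum\alpha_k\|x_k-x_k^\sigma\|^2<\infty$, where $x_k^\sigma$ is the proximal point of $x_k$ for problem (1). The proximal map is nonexpansive and its fixed points are optimal, so (9) shows that all primal cluster points are optimal in that case too.

### 3.2 Drift Bound and Rate

A rate requires a finite-time version of Lemma 3(a). This is delicate because noise and projection interact at the boundary of $\Lambda$. The drift is therefore compared with its Riemann sums at all dyadic time scales, as in the construction of the Young integral [13].

In this section the step lengths are deterministic, and

$$\sigma_K(h):=\sum_{k<K}\alpha_k\min\{\alpha_k,h\},\qquad \beta_K:=1+\Big(\int_0^1\sqrt{\sigma_K(h)}\,\frac{dh}h\Big)^2 .$$

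The inequality $\sigma_K(h)\ge h\sigma_K(1)$, and the Cauchy–Schwarz inequality with weight $\log^2(e/h)$, give

$$1+\sum_{k<K}\alpha_k^2\le\beta_K\le1+C\sum_{k<K}\alpha_k^2\log^3(e/\alpha_k). \tag{14}$$

Fix $K$ with $T:=t_K>2$, and write $\sigma=\sigma_K$ and $\beta=\beta_K$. For a process $Y$ on a subinterval of $[0,T]$, let $\Delta_hY(s):=Y(s+h)-Y(s)$ and

$$\omega_Y(h)^2:=\sup_{0<q\le h}\mathbb E\int\|\Delta_qY(s)\|^2ds,$$

where the integral runs over all $s$ for which the integrand is defined. The modulus $\omega_Y$ is nondecreasing and subadditive. For $s_1<s_2$ in the domain of $Y$, let

$$I_0(Y):=\int_{s_1}^{s_2}\dot\lambda^TY\,ds,\qquad I_h(Y):=\frac1h\int_{s_1}^{s_2-h}(\Delta_h\lambda)^TY\,ds .$$

Integrals over empty ranges are zero, and $(s_1,s_2)=(0,T)$ unless stated otherwise.

**Lemma 5** *If $\|Y\|\le C$ and $h\le1$, then*

$$\mathbb E\sup_{s_1<s_2}|I_0(Y)-I_h(Y)|\le Ch+\int_0^h\omega_\lambda(q)\,\omega_Y(q)\,\frac{dq}{q^2}.$$

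*Proof* From $\Delta_{2q}\lambda(s)=\Delta_q\lambda(s)+\Delta_q\lambda(s+q)$ and $\|\Delta_q\lambda\|\le Cq$,

$$\Big|I_{2q}(Y)-I_q(Y)+\frac1{2q}\int_{s_1}^{s_2-2q}\Delta_q\lambda(s+q)^T\Delta_qY(s)\,ds\Big|\le Cq .$$

Hence $\mathbb E\sup|I_{2q}-I_q|\le Cq+\omega_\lambda(q)\omega_Y(q)/(2q)$. Sum over $q=h/2,h/4,\dots$, using $1/(2q)=\int_q^{2q}r^{-2}dr$. Dominated convergence gives $I_q\to I_0$ as $q\to0$. □

**Lemma 6** *Let $U:=\mathbb E[I_0(\mathscr G(x))]$. For each $\tau\in(0,1]$ there is a number $B\ge0$ such that, for all $h\le\tau$,*

$$\omega_\lambda(h)^2\le h^2B+Ch\sigma(h),\qquad \omega_x(h)^2\le Ch(\beta+\tau B),\qquad B\le U+C\tau B+C\beta/\tau . \tag{15}$$

*The constants do not depend on $\tau$.*

*Proof* Let $A:=\int_0^\tau\omega_\lambda(q)\omega_x(q)q^{-2}dq$. This is finite because $\lambda$ is Lipschitz and $x$ has finitely many jumps. Integrating over $[q/2,q]$ and using subadditivity gives $\omega_\lambda(q)\omega_x(q)\le4qA$ for $q\le\tau$. By this and Lemma 5, there is a constant $C_1$ such that $B_0:=U+C_1(1+A)$ satisfies

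$$\mathbb E\int_0^{T-h}\Delta_q\lambda(s)^T\mathscr G(x(s+q'))\,ds\le qB_0\qquad(q\le h\le\tau,\ q'\in\{0,q\}). \tag{16}$$

Set $B:=\max\{B_0,0\}$.

*Dual increments.* For $s\le t$ with $t\in(t_k,t_{k+1})$,

$$\mathbb E\big[(\lambda(t)-\lambda(s))^T(\dot\lambda(t)-\mathscr G(x_k))\big]\le C\min\{\alpha_k,t-s\}.$$

The bound $C(t-s)$ is immediate and settles the case $s\ge t_k$. If $s<t_k$, the projection gives $(\lambda_{k+1}-\lambda(s))^T(\dot\lambda(t)-\hat G_k)\le0$, while $(\lambda_k-\lambda(s))^T(\hat G_k-\mathscr G(x_k))$ has mean zero. Replacing $\lambda_{k+1}$ and $\lambda_k$ by $\lambda(t)$ costs $C\alpha_k$.

Integrate over $t\in[s,s+h]$ and $s\in[0,T-h]$, and use (16). This gives

$$\tfrac12\,\mathbb E\int_0^{T-h}\|\Delta_h\lambda\|^2ds\le\tfrac12h^2B_0+Ch\sigma(h),$$

which proves the first bound in (15). At $h=\tau$ it also gives $B_0\ge-C\beta/\tau$. Consequently,

$$B\le U+CA+C\beta/\tau,\qquad \int_0^\tau\omega_\lambda(q)\,q^{-3/2}dq\le C\sqrt{\beta+\tau B}. \tag{17}$$

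*Primal increments.* As in [14], an earlier iterate serves as the reference point. Let $s\in[t_j,t_{j+1})$ and $s+h\in[t_i,t_{i+1})$. With $\mathscr G_t(x):=\mathscr G_0(x)+R(t)x$, define

$$f_s(t):=\mathscr L(x(s),\lambda(t))-\mathscr L(x(t),\lambda(t))+\dot\lambda(t)^T\big(\mathscr G_t(x(s))-\mathscr G_t(x(t))\big).$$

Sum (6) with $u=x_j$ over $j\le k<i$. The noise terms have mean zero, so

$$\tfrac{\gamma_0}2\,\mathbb E\|\Delta_hx(s)\|^2\le\mathbb E\int_{t_j}^{t_i}f_s(t)\,dt+C\sum_{j\le k<i}\alpha_k^2 .$$

Since $|f_s(t)|\le C\|x(t)-x(s)\|$, changing the range of integration to $[s,s+h]$ costs at most

$$C\min\{h,\alpha_i\}\|\Delta_hx(s)\|\le\tfrac{\gamma_0}4\|\Delta_hx(s)\|^2+Ch\,\alpha(s+h).$$

A given $k$ satisfies $j\le k<i$ for a set of $s$ of measure at most $h$. Therefore

$$\tfrac{\gamma_0}4\,\mathbb E\int_0^{T-h}\|\Delta_hx\|^2ds\le Ch\beta+\int_0^h\mathbb E\int_0^{T-h}f_s(s+q)\,ds\,dq. \tag{18}$$

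Let $Y_q(t):=\mathscr G_t(x(t-q))-\mathscr G_t(x(t))$ on $[q,T]$. Then

$$f_s(s+q)=-\Delta_q[\mathscr L(x,\lambda)](s)+\Delta_q\lambda(s)^T\mathscr G(x(s))+\dot\lambda(s+q)^TY_q(s+q).$$

The integral of the first term telescopes and is at most $Cq$. The expected integral of the second is at most $qB$ by (16).

For the third term, the Lipschitz continuity of $R(t)$ and subadditivity give

$$\omega_{Y_q}(r)\le C\omega_x(r)+Cr\,\omega_x(q)\le C\omega_x(r)\qquad(r\le q).$$

Also, on any interval, $\mathbb E|I_q(Y_q)|\le C\omega_\lambda(q)\omega_x(q)/q\le CA$. By Lemma 5, the expected integral of the third term is at most $C(1+A)$. Hence (18) yields $\omega_x(h)^2\le Ch(\beta+\tau B+A)$.

Inserting this in the definition of $A$ and using (17) gives

$$A\le C\sqrt{\beta+\tau B+A}\,\sqrt{\beta+\tau B}.$$

Thus $A\le C(\beta+\tau B)$, and the last two bounds in (15) follow. □

**Lemma 7** *If $\kappa<2$, then for each $z^*\in\mathscr S$ and each $K$,*

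$$\mathbb E\sum_{k<K}\Delta\lambda_k^T(e_k-\mathscr G(x_k))\le C\beta_K .$$

*If also $\sup_K\beta_K<\infty$, the series $\sum_k\Delta\lambda_k^Te_k$ converges almost surely.*

*Proof* The bound is trivial if $t_K\le2$. Otherwise, take $\tau$ and $B$ as in Lemma 6, and set

$$\Sigma:=\mathbb E\sum_{k<K}\alpha_kS(x_k),\qquad \Xi:=B+\Sigma,\qquad e(t):=H(x(t))-H(x^*)-R(t)(x(t)-x^*).$$

On each step, $\int\dot\lambda^Te$ differs from $\Delta\lambda_k^Te_k$ by at most $C\alpha_k^2$. Summing (12) gives $\Sigma+U\le\mathbb E[I_0(e)]+C\beta$. By (15),

$$\Xi\le\mathbb E[I_0(e)]+C\tau\Xi+C\beta/\tau. \tag{19}$$

Definition 1 and Lemma 2 give $(\mathbb E\int_0^T\|e\|^2)^{1/2}\le\kappa\sqrt\Sigma+C\sqrt\beta$. Hence

$$\mathbb E[I_\tau(e)]\le\big(\sqrt B+C\sqrt{\beta/\tau}\big)\big(\kappa\sqrt\Sigma+C\sqrt\beta\big)\le(\kappa/2+\tau)\,\Xi+C\beta/\tau^2. \tag{20}$$

It remains to compare $I_\tau(e)$ with $I_0(e)$. The derivative of $\bar R$ is a difference of two elements of $\mathscr D$, so

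$$\|\Delta_h\bar R(s)(x(s)-x^*)\|\le2h\,\psi(x(s)).$$

The derivative of $N$ on step $k$ is $\varepsilon_k-N_k$. By orthogonality of martingale differences, the contribution of the $\varepsilon_k$ to $\Delta_hN(s)$ has mean square at most $C\int_s^{s+h}\alpha(t)\,dt$. With Lemma 2, this gives $\omega_N(h)^2\le Ch\beta$. For $h\le\tau$, it follows that

$$\omega_e(h)^2\le C\big(\omega_x(h)^2+h^2\Sigma+h\beta\big)\le Ch(\beta+\tau\Xi).$$

Lemma 5 and (17) now give $\mathbb E|I_0(e)-I_\tau(e)|\le C(\beta+\tau\Xi)$. Combining this with (19) and (20),

$$\Xi\le(\kappa/2+C\tau)\,\Xi+C\beta/\tau^2 .$$

Since $\kappa<2$, a small fixed $\tau$ gives $\Xi\le C\beta$. Then $\mathbb E[I_0(e)]\le C\beta$, and $U\ge-C\beta$ by (15). This proves the first claim.

Suppose that $\sup_K\beta_K<\infty$, and let $\sigma_\infty:=\lim_K\sigma_K$. All the bounds above are then uniform in $K$. For each $h\le\tau$, both $\Delta_h\lambda$ and $e$ are almost surely square integrable on $[0,\infty)$. Hence $\sup_{s_2}|I_h(e)|\to0$ as $s_1\to\infty$. Lemma 5 and monotone convergence give

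$$\mathbb E\Big[\limsup_{s_1\to\infty}\sup_{s_2>s_1}|I_0(e)|\Big]\le C'\int_0^h\big(\sqrt q+\sqrt{\sigma_\infty(q)}\big)\frac{dq}q,$$

where $C'$ does not depend on $h$. The right-hand side tends to zero with $h$, so the series satisfies the Cauchy criterion almost surely. □

**Theorem 2** *Let Assumptions 1–3 hold with deterministic step lengths, and let $\kappa<2$. Algorithm (3) has the following properties.*

*(a) $\mathbb E[\Phi(\bar x_K)]\le C\beta_K/t_K$. In particular, if $K\ge3$ and $\alpha_k=1/(\sqrt K\log K)$ for $k<K$, then*

$$\mathbb E\big[\,|\mathscr F(\bar x_K)-\mathscr F^*|+\|\mathscr G(\bar x_K)_+\|_1\big]\le C\,\frac{\log K}{\sqrt K}.$$

*(b) If $\sum_k\alpha_k^2\log^3(e/\alpha_k)<\infty$, then $z_k$ converges almost surely to a point of $\mathscr S$. This includes $\alpha_k=(k+k_0)^{-p}$ with $k_0>1$ and $1/2<p\le1$.*

*Proof* (a) Combine Corollary 1, (11), (14) and Lemma 7. For a constant step length $\alpha$, it holds that $\beta_K=1+K\alpha^2(2+\log(1/\alpha))^2$. This is bounded for the stated choice, and (2) applies.

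(b) Fix $z^*\in\mathscr S$. Drop the term $-\alpha_kS(x_k)$ from (12), and let $d_k\ge0$ be the slack in the resulting inequality. By (14) and Lemma 7, $\sum\mathbb E[d_k]<\infty$. The second part of Lemma 7 then shows that

$$V_k(z^*)+\sum_{j<k}\Delta\lambda_j^T\mathscr G(x_j)$$

converges almost surely. The sum does not depend on $z^*$. Hence, almost surely, $V_k(z')-V_k(z'')$ converges for all $z',z''$ in a countable dense subset of $\mathscr S$. By uniform Lipschitz continuity, it converges for all $z',z''\in\mathscr S$.

The proof ends with the argument of Opial [15]. Let $z'$ and $z''$ be cluster points of $z_k$, which lie in $\mathscr S$ by Theorem 1. By (10), the limit of $V_k(z')-V_k(z'')$ is at most $-C^{-1}\|z'-z''\|^2$ and at least $C^{-1}\|z'-z''\|^2$. Thus $z'=z''$. □

### 3.3 Examples Above the Threshold

Fix $\delta\in(0,1/20]$ and $\ell:=2+20\delta$. Let $a$ be sufficiently large, depending only on $\delta$. With $x=(y,u)\in[-2,2]^2$, consider the deterministic instance

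$$\begin{aligned}
\mathscr F(x)&=\tfrac12(y^2+u^2)-ay+\tfrac\delta2(y-u)_+^2, & \mathscr G(x)&=y,\\
\mathscr F_0(x)&=f(y)+\tfrac12u^2, & \mathscr G_0(x)&=y+\varphi(y),
\end{aligned}\tag{21}$$

with $\lambda^{\max}=2a$ and $\lambda_0=0$. Here

$$f(y):=\tfrac12y^2+\frac{a^2}{2\delta^2}\,d(y)^2,\qquad d(y):=\operatorname{dist}(y,[-\delta,1]),$$

and $\varphi$ is convex and continuously differentiable, with $\varphi=0$ on $(-\infty,1-\delta]$ and $\varphi'=\ell$ on $[1,\infty)$.

The only saddle point is $x^*=0$, $\lambda^*=a$. It holds that $\psi(x)\le\ell|y|$ and $S(x)=y^2+u^2+\delta(y-u)_+^2\ge y^2$, with equality in both at $(-1,0)$. Hence $\kappa=\ell$.

The model $f$ makes $y$ spend most of its time near $1$ or near $-\delta$, where a shifted potential increases. The coordinate $u$ keeps the iterates away from the solution while $y$ crosses zero.

For this instance, $R_k=(-\rho_k,0)$ with $\rho_{k+1}=(1-\alpha_k)\rho_k+\alpha_k\varphi'(y_k)\in[0,\ell]$. The subproblem is separable, and induction from $u_0=0$ gives

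$$u_{k+1}=(1-\alpha_k)u_k+\alpha_kc_k\in[0,1],\qquad c_k:=\delta(y_k-u_k)_+\in[0,2\delta]. \tag{22}$$

The point $y_k$ minimizes a function $m_k(y)=f(y)+\lambda_k\varphi(y)-p_ky$ over $[-2,2]$. By (8),

$$\Delta m_k(y)=\alpha_k\big(y_k+c_k+\lambda_k-a-m_k'(y_k)\big)y+\Delta\lambda_k\big(\varphi(y)+(1-\rho_{k+1})y\big). \tag{23}$$

**Lemma 8** *For any step lengths in $(0,1)$, the quantity $E_k:=-m_k(y_k)+\frac12(\lambda_k-a-10\delta)^2$ satisfies $E_k\ge a^2/6$ for all $k$.*

*Proof* Optimality gives $y_km_k'(y_k)\le0$. Each summand of $m_k$ is convex and vanishes at zero, so

$$-m_k(y_k)\ge y_km_k'(y_k)-m_k(y_k)\ge\frac{a^2}{2\delta^2}\,d(y_k)^2. \tag{24}$$

Call step $k$ *regular* if $|y_k|<2$ and $\Delta\lambda_k=\alpha_ky_k$. Every other step ends with $E_{k+1}\ge a^2/3$. Indeed, an active dual projection gives $\lambda_{k+1}\in\{0,2a\}$. If instead $|y_k|=2$, then (23) and (24) give

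$$E_{k+1}\ge-m_{k+1}(y_k)\ge y_km_k'(y_k)-m_k(y_k)-2a-19\ge200a^2-2a-19 .$$

At a regular step $m_k'(y_k)=0$. Equation (23) and $m_{k+1}(y_{k+1})\le m_{k+1}(y_k)$ then give

$$\Delta E_k\ge\alpha_k\theta_k,\qquad \theta_k:=y_k\big[(\rho_{k+1}-2)y_k-\varphi(y_k)-c_k-10\delta\big]\ge-16, \tag{25}$$

$$|\Delta p_k+\alpha_k(\lambda_k-a)|\le5\alpha_k,\qquad p_k=f'(y_k)+\lambda_k\varphi'(y_k). \tag{26}$$

Let $\tau:=500/\delta^2$. Consider a block of consecutive regular steps with $a^2/6\le E_k<a^2/3$ and total length $s\le\tau+1$. By (24), $d(y_k)\le\delta$ throughout the block. Its indices are of three kinds.

- If $p_k>7a$, then $y_k\in[1,1+\delta]$ and $\varphi(y_k)\le6\delta$. Hence $\theta_k\ge2\delta-4(\ell-\rho_{k+1})$. Over a run of such indices, $\sum\alpha_k(\ell-\rho_{k+1})\le\sum\Delta\rho_k\le3$.
- If $p_k<-7a$, then $y_k\in[-2\delta,-\delta]$ and $\varphi(y_k)=c_k=0$. Hence $\theta_k\ge6\delta^2$.
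- If $|p_k|\le7a$, then $-m_k(y_k)\le14a$, so $(\lambda_k-a-10\delta)^2\ge a^2/3-28a$.

The multiplier varies by at most $2(\tau+1)$ in the block. If an index of the third kind occurs and $a$ is large, then $\lambda_k-a$ has one sign and magnitude at least $a/2+5$ in the whole block. By (26), $p_k$ is then monotone with $|\Delta p_k|\ge\alpha_ka/2$. Indices of the third kind are therefore consecutive and have total length at most 29.

Since $|\Delta p_k|\le2a$, the remaining indices form at most two runs, each of a single kind. By (25), the change of $E$ over the block is at least

$$\delta^2(s-29)-16\cdot29-24\ge\delta^2s-500. \tag{27}$$

Suppose that $K$ is the first index with $E_K<a^2/6$. Since $E_0\ge a^2/2$, there is a last $j<K$ with $E_j\ge a^2/3$. Steps $j,\dots,K-1$ are then regular. Split steps $j+1,\dots,K-1$ into blocks with lengths in $[\tau,\tau+1]$ and one shorter remainder. By (25) and (27), $E_K\ge a^2/3-16-500>a^2/6$, a contradiction. □

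**Theorem 3** *For every $\ell\in(2,3]$, instance (21) satisfies Assumptions 1 and 2, has a strongly convex objective, and has $\kappa=\ell$. For all step lengths that satisfy Assumption 3, the iterates of algorithm (3) satisfy $\liminf_k\|x_k-x^*\|>0$ almost surely.*

*Proof* Otherwise there is a limit path with $x(0)=0$. By (22), it satisfies $u\ge0$ and $\dot u+u=\delta(y-u)_+$. Thus $\exp(t)u(t)$ is nonnegative and nondecreasing, and it vanishes at $t=0$. It follows that $u=0$ and $y\le0$ on $(-\infty,0]$.

By Lemma 3(a), $\lambda$ is nonincreasing on that half-line, so it has a limit at $-\infty$. Shifting towards $-\infty$ produces a limit path on which $\lambda$ is constant. By Lemma 3(b), the saddle point is a cluster point of $z_k$. Along the corresponding subsequence $E_k\to50\delta^2$, which contradicts Lemma 8. □

This instance also satisfies Assumption 4 of [1]. That assumption concerns problem (1) with $\frac\epsilon2\|x-x_k\|^2$ added to the objective. It requires the multiplier to vary in a Lipschitz manner with $x_k$ and the regularized solution $(\tilde y,\tilde u)$, and to stay below $\lambda^{\max}$ for small $\epsilon$. Here the $y$-derivative of the regularized objective is negative at $y=-2$, so $\tilde y>-2$ and the multiplier equals

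$$a-\tilde y-\delta(\tilde y-\tilde u)_+-\epsilon(\tilde y-y_k).$$

This expression has both properties. Consequently, the drift assumption cannot be deleted from Theorem 1 of [1]. Since $\mathscr F$ has modulus $\gamma=1$ and $\mathscr D$ has diameter $\ell$, the constant 4 in the test $\ell^2\le4\gamma$ from Proposition 1 is also optimal.

### 3.4 Safeguarded Algorithm

In algorithm (4), the budget makes the drift summable, and $\nu_k$ supplies the damping that is lost once $\mu_k$ is frozen. Neither parameter has to be tuned to the problem.

**Theorem 4** *Under Assumptions 1–3 alone, for any $b<\infty$ and $\eta>0$, the iterates $z_k$ of algorithm (4) converge almost surely to a point of $\mathscr S$. For deterministic step lengths,*

$$\mathbb E[\Phi(\bar x_K)]\le\frac C{t_K}\Big(1+\sum_{k<K}\alpha_k^2\Big).$$

*This bound is $\mathscr O(K^{-1/2})$ if $\alpha_k=K^{-1/2}$ for $k<K$.*

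*Proof* By construction, $\sum_k|\Delta\mu_k^T\Gamma_k(u)|\le Cb$ for all $u\in\mathscr X$. Corollary 1 gives the rate.

Fix an outcome as in Section 3.1. For $z^*\in\mathscr S$, let $T_k(z^*):=P_k(x^*)+Q_k(\lambda^*)\ge0$. From (6), (7), $S\ge0$ and $\mathscr G(x^*)\le0$,

$$\Delta T_k(z^*)\le-\eta\alpha_k\|\lambda_k-\nu_k\|^2+C\|\Delta\mu_k\|+\alpha_k\big(\xi_k(x^*)+\xi_k'(\lambda^*)\big)+C\alpha_k^2 .$$

The last three terms form convergent series. Hence $T_k(z^*)$ converges for every $z^*\in\mathscr S$, and $\sum\alpha_k\|\lambda_k-\nu_k\|^2<\infty$. By (9), $\lambda_k-\nu_k\to0$.

On a limit path, it follows that $\lambda=\nu$ and $\dot\nu=\lambda-\nu=0$. The component $\mu$ is constant as well, because $\mu_k$ converges. Lemma 3(b) gives a cluster point $z^*\in\mathscr S$ of $z_k$. The convergent sequence $T_k(z^*)$ then has limit zero, so $z_k\to z^*$. □

## 4 Conclusions

The trajectory assumptions in the convergence theorem of [1] have been replaced by the condition $\kappa\le2$ on the data, and the conclusion has been extended from a primal subsequence to the whole primal-dual sequence. No larger threshold is valid, although individual instances with $\kappa>2$ may still converge. For $\kappa<2$ and suitable deterministic step lengths, the unmodified algorithm converges to a single saddle point, and its averages attain a nearly optimal rate. The safeguarded variant converges without any condition on $\kappa$.

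Three questions remain. The rates proved here concern averages, and rates for the last iterate are not established. It is not known whether the logarithm in Theorem 2(a) is needed. Lastly, when the saddle point is not unique, convergence of the unmodified algorithm to a single point is open for $\kappa=2$ and for step lengths that satisfy only Assumption 3.
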